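# Prescribing the spectrum of a preconditioned Jacobi-type method for multi-linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Najafi-Kalyani and Beik [J. Mahani Math. Res. Cent. 10(2) (2021) 21–31] accelerated a Jacobi-type method for multi-linear systems with strong $\mathcal M$-tensors by a preconditioner whose off-diagonal entries lie in the first column and the subdiagonal. We ask what can be achieved when these $2n-3$ entries are arbitrary real numbers. Let the order be $m\ge3$, the dimension $n\ge4$ and the right-hand side positive. Under three explicit conditions on the Jacobian at the solution, every self-conjugate list of $n$ numbers different from $1$ is the spectrum of the linearized iteration. In particular, suitable entries, which depend on the solution, give local superlinear convergence. For $m=2$ and $n\ge3$, the same holds for lists with zero sum whenever $a_{1n}\ne0$, so the Jacobi method can be made to terminate in $n$ steps. For almost every system, the first column and the last two subdiagonal entries suffice (the last one if $m=2$). This exceeds the dimension count by one. The first column alone does not suffice in general.

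**Keywords:** Multi-linear system, strong $\mathcal M$-tensor, preconditioning, inverse eigenvalue problem, superlinear convergence.

**2020 MSC:** 15A69, 65F10, 65F18, 65H10.

## 1. Introduction

This paper concerns the system

$$\mathscr Ax^{m-1}=b,\qquad (\mathscr Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\tag{1}$$

where $\mathscr A$ is a strong $\mathcal M$-tensor of order $m\ge2$ and dimension $n$, and $b>0$. The equations are scaled so that $a_{i\dots i}=1$. We write $\mathscr I_m$ for the unit tensor, $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $x^{[s]}$ for the entrywise power.

The preconditioner of Najafi-Kalyani and Beik [10] has $2n-3$ parameters. Their theory covers parameters in $[0,1]$, but their experiments do better with values of two or more. This suggests a question: *how fast can the method be if all the parameters are free?* We show that, under the conditions of Definition 2.2, the whole spectrum of the linearized iteration can be prescribed by real parameters. In particular, the local convergence factor can be made zero.

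Section 2 describes the method, earlier work and our hypotheses. Section 3 proves the main theorems and compares the preconditioner with that of Zhang et al. [16]. Section 4 contains examples, and Section 5 concludes. We first recall the notions that we need.

**Definition 1.1.** A tensor with nonpositive off-diagonal entries is a *strong $\mathcal M$-tensor* if $\mathscr Ax^{m-1}>0$ for some $x>0$. This is equivalent to the usual spectral definition [3, Theorem 3]. Its *majorization matrix* $M$ has entries $M_{ij}=a_{ij\dots j}$. A term of (1) with nonzero coefficient is *mixed* if it contains at least two different unknowns.

**Theorem 1.2** ([4]). *If $\mathscr A$ is a strong $\mathcal M$-tensor and $b>0$, then (1) has a unique positive solution $x^*$.*

Put $y=x^{[m-1]}$, $F(y)=\mathscr Ax^{m-1}$ and $J=F'(y^*)$, where $y^*=(x^*)^{[m-1]}$. For $m=2$ we have $J=M=\mathscr A$.

**Lemma 1.3.** *The matrix $J$ is a nonsingular M-matrix and $J\le M$. Moreover, $J_{ij}<M_{ij}$ exactly when $x_j$ occurs in a mixed term of equation $i$. If $M_{1n}\neq0$ and $n\ge 2$, then $(J^{-1})_{1n}>0$.*

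*Proof.* The terms that are not mixed sum to $My$. A mixed term is a negative multiple of a product of positive powers of some of the $y_j$. This gives the comparison with $M$. Since $F$ is homogeneous of degree one, $Jy^*=b>0$. Hence $J$ is a nonsingular M-matrix [2, Chapter 6]. Thus $G=J^{-1}\ge0$, and $J$ and $G$ have positive diagonals. Finally, $(JG)_{1n}=0$ gives $J_{11}G_{1n}\ge|J_{1n}|G_{nn}>0$. ∎

## 2. The preconditioner with free parameters

Zhang et al. [16] used the preconditioner $I+S$, where $S_{i1}=-\alpha_{i1}M_{i1}$ for $i\ge2$ and the other entries of $S$ vanish. For matrices it goes back to Milaszewicz [9]; see [6] for the version with parameters. The preconditioner of [10] is $I+R$, where

$$R_{i1}=-\alpha_{i1}M_{i1}\quad(2\le i\le n),\qquad R_{j,j-1}=-\alpha_{j,j-1}M_{j,j-1}\quad(3\le j\le n),$$

and the other entries of $R$ vanish. We take the $2n-3$ entries of $R$ themselves as parameters. When the entries of $M$ displayed here are nonzero, this is the same as letting the $\alpha$'s range over $\mathbb R$.

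Let $\mathcal V$ be the space of real $n\times n$ matrices supported on the diagonal, the subdiagonal and the first column. For $P\in\mathcal V$, put

$$D(P)=\operatorname{diag}(d_1,\dots,d_n),\qquad d_i=(PM)_{ii}.$$

We call $P$ *admissible* if it has unit diagonal and $D(P)$ is nonsingular. The method of [10] splits $D(P)\mathscr I_m$ off $P\mathscr A$. It reads

$$y_k=y_{k-1}-D(P)^{-1}P\bigl(F(y_{k-1})-b\bigr),\qquad x_k=y_k^{[1/(m-1)]}.\tag{2}$$

Its linearization at the solution is

$$T(P)=I-D(P)^{-1}PJ .$$

If $\rho(T(P))<1$, then (2) converges locally with root-convergence factor $\rho(T(P))$ [11, §10.1]. We study this exact factor, rather than the spectral radius of the iteration tensor, which serves as its approximation in [10].

Later work, such as [1, 7], and the general theory for matrices in [14], proves comparison inequalities for nonnegative preconditioners that preserve the sign pattern of the system. Our question is an inverse eigenvalue problem. Friedland [5] showed that a matrix with nonzero principal minors can be given any spectrum by a *complex* diagonal scaling. Rosenthal and Wang [13] treated affine varieties of multipliers over an algebraically closed field, for generic matrices and generic spectra. These results do not provide real preconditioners. Also, a diagonal scaling has no effect on (2).

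The idea of obtaining real solutions by perturbing an identically singular pencil comes from output feedback pole placement; see Wang [15], Leventides and Karcanias [8], and Rosenthal, Schumacher and Willems [12]. The existence theorems there concern generic systems with unstructured feedback. Our task is to construct a suitable singular pencil inside $\mathcal V$ for a given system (1).

**Remark 2.1.** Three limitations are immediate.

(i) Since $\det P=1$, the number $1$ is never an eigenvalue of $T(P)$. If $m=2$, then $\operatorname{tr}T(P)=0$.

(ii) For $\alpha$'s in $[0,1]$ the splitting is regular [10, Lemma 3.2]. Then $T(P)\ge0$ and $\rho(T(P))\ge1-J_{11}$. This bound is positive if $x_1$ occurs in a mixed term of the first equation.

(iii) If $D(P)$ is replaced by $I$, as in the second splitting of [16], then $\det(I-T)=\det J$. Hence $\rho(T)\ge1-(\det J)^{1/n}$ for all parameters. The same bound holds for (2) if $M_{1i}=M_{i-1,i}=0$ for all $i\ge2$. Some hypothesis on $M$ is therefore needed.

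For $n\ge4$, define a $2\times2$ matrix $K$, indexed by $i,j\in\{n-1,n\}$, and a number $\Gamma$ by

$$K_{ij}=M_{1i}J_{i-1,j}-M_{i-1,i}J_{1j},\qquad 
\Gamma=\det\begin{bmatrix}M_{1,n-1}&J_{1,n-1}&J_{1n}\\ M_{n-2,n-1}&J_{n-2,n-1}&J_{n-2,n}\\ 1&J_{n-1,n-1}&J_{n-1,n}\end{bmatrix}.$$

**Definition 2.2.** System (1) satisfies *condition* (H) if either

- $m=2$, $n\ge3$ and $M_{1n}\ne0$; or
- $m\ge3$, $n\ge4$, $K_{nn}>0$, $\det K\ne0$ and $\Gamma\ne0$.

Every nondiagonal nonsingular M-matrix with $n\ge3$ satisfies (H) after a symmetric permutation. For $m\ge3$, condition (H) can sometimes be read off from the zero pattern.

**Lemma 2.3.** *Let $m\ge3$ and $n\ge4$. Condition (H) holds for every $b>0$ if*

(a) *$M_{1n}\neq0$ and $M_{n-2,n-1}\neq0$;*

(b) *equation $1$ does not contain $x_{n-1}$ and has no mixed term containing $x_n$;*

(c) *equation $n-1$ has a mixed term containing $x_n$, and equation $n-2$ or $n-1$ has a mixed term containing $x_{n-1}$.*

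*Proof.* By (b), $M_{1,n-1}=J_{1,n-1}=0$ and $J_{1n}=M_{1n}$. Therefore

$$K_{nn}=M_{1n}(J_{n-1,n}-M_{n-1,n}),\qquad \det K=M_{1n}^2M_{n-2,n-1}J_{n-1,n-1},$$

$$\Gamma=M_{1n}\bigl[M_{n-2,n-1}(J_{n-1,n-1}-1)+(M_{n-2,n-1}-J_{n-2,n-1})\bigr].$$

By Lemma 1.3, $K_{nn}>0$ and $\det K\ne0$. Both summands in the bracket are nonnegative, and one of them is positive by (c). ∎

## 3. Spectral and comparison analyses

For $P\in\mathcal V$, put

$$L_P(\mu)=\mu D(P)-PJ,\qquad \chi_P(\mu)=\det L_P(\mu).$$

Row $i$ of $L_P$ is a linear function of row $i$ of $P$. If $D(P)$ is nonsingular, then $\chi_P/\det D(P)$ is the characteristic polynomial of $D(P)^{-1}PJ$. We construct matrices $P$ with $\chi_P\equiv0$, and then reach any prescribed polynomial by perturbing one of them.

Until Theorem 3.6, let $n\ge3$ and $r=n-1$ if $m=2$, and let $n\ge4$ and $r=n-2$ if $m\ge3$. Define

$$h_n=e_{n-1}^T-\frac{M_{n-1,n}}{M_{1n}}e_1^T,\qquad \beta=h_nJe_{n-1},\qquad t=-\frac{h_nJe_n}{\beta},$$

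$$v=e_n+te_{n-1},\qquad g=Jv,\qquad \omega=\frac{g_1}{(J^{-1})_{1n}},\qquad z=\omega J^{-1}e_n .$$

Then $h_nMe_n=h_ng=0$ and $z_1=g_1$. For $m=2$ we have $t=0$, so $v_1=\dots=v_r=0$ in both cases. The polynomial vector $Z(\mu)=z+\mu v$ satisfies

$$Z_1(\mu)=g_1,\qquad JZ(\mu)=\omega e_n+\mu g.\tag{3}$$

Put $f_1=e_1^T$. For $2\le i\le n-1$, put

$$w_i=e_i^T-\frac{g_i}{g_1}e_1^T,\qquad \kappa_i=w_iMe_i,\qquad \gamma_i=\frac{1-M_{1i}z_i/g_1}{\kappa_i},\qquad f_i=\frac{z_i}{g_1}e_1^T+\gamma_iw_i .$$

For $3\le i\le n-1$, put

$$\delta_i=\frac{w_{i-1}Me_i}{\kappa_i},\qquad h_i=w_{i-1}-\delta_iw_i.$$

Note that $h_n=w_{n-1}$. The construction requires the following nonvanishing condition.

**(N)** The numbers $M_{1n}$, $\beta$, $g_1$, $(J^{-1})_{1n}$ and all $\kappa_i,\gamma_i$ are nonzero. If $m\ge3$, so are $t$, $\delta_{n-1}$ and $h_{n-1}Je_{n-1}$.

**Lemma 3.1.** *Condition (H) implies (N).*

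*Proof.* If $m\ge3$, then $K_{nn}>0$ means $M_{1n}J_{n-1,n}>M_{n-1,n}J_{1n}\ge0$. So $M_{1n}<0$ in both cases, and $(J^{-1})_{1n}>0$ by Lemma 1.3.

Put $\eta=M_{n-1,n}/M_{1n}\ge0$. Then $\beta=J_{n-1,n-1}-\eta J_{1,n-1}>0$. If $m\ge3$, then $t=-K_{nn}/(M_{1n}\beta)>0$. Since $t\ge0$ in both cases, we get $g_1\le J_{1n}<0$ and $g_i\le0$ for $i\le n-2$. Also $g_{n-1}=\eta g_1\le0$. Hence $\kappa_i=1-M_{1i}g_i/g_1\ge1$. Since $z_i/g_1=(J^{-1})_{in}/(J^{-1})_{1n}\ge0$, we have $\gamma_i>0$.

Let $m\ge3$. Direct substitution gives

$$K\begin{bmatrix}t\\1\end{bmatrix}=\begin{bmatrix}-g_1\kappa_{n-1}\delta_{n-1}\\0\end{bmatrix},$$

so $\det K\ne0$ implies $\delta_{n-1}\ne0$. The nonzero row $h_{n-1}$ is supported on $\{1,n-2,n-1\}$. It annihilates $Me_{n-1}$ and $g=Je_n+tJe_{n-1}$. If it also annihilated $Je_{n-1}$, we would have $\Gamma=0$. ∎

Assume (N) in the next three lemmas. The definitions give

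$$f_iMe_i=1,\quad f_ig=z_i,\quad h_iMe_i=h_ig=0,\quad f_ie_n=h_ie_n=0,\tag{4}$$

$$\operatorname{span}(f_1,\dots,f_i)=\operatorname{span}(e_1^T,\dots,e_i^T),\qquad \operatorname{span}(h_{i+1},\dots,h_n)=\operatorname{span}(w_i,\dots,w_{n-1}).\tag{5}$$

For $\theta=(\theta_3,\dots,\theta_r)$, let $P^\theta\in\mathcal V$ have the rows

$$f_1,\quad f_2,\quad f_i+\theta_ih_i\ \ (3\le i\le r),\quad h_i\ \ (r<i\le n),$$

and write $L=L_{P^\theta}$. If $r=2$, there is no $\theta$. By (3) and (4),

$$D(P^\theta)=\operatorname{diag}(I_r,0),\qquad L(\mu)Z(\mu)=0 .$$

Since $Z_1=g_1$ is a nonzero constant, the first column of $L$ is a combination of the others. It follows that

$$\operatorname{adj}L=Z\,\ell^T,\qquad \ell_i=(\operatorname{adj}L)_{1i}/g_1\in\mathbb R[\mu,\theta],\qquad \ell^TL=0 .\tag{6}$$

Moreover, $\ell_i$ is nonzero at a point exactly when the rows of $L$ other than row $i$ are independent there.

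Only $r$ rows of $L$ contain $\mu$, and $Z_n$ has degree one. So every $\ell_i$ has degree at most $r-1$ in $\mu$. For $i\le r$, (6) gives $\mu\ell_i=(\ell^TP^\theta J)_i$. Therefore

$$\deg\ell_i\le r-2\quad(i\le r),\qquad \deg\ell_i\le r-1\quad(i>r).\tag{7}$$

**Lemma 3.2.** *We have $\ell_n(0)\ne0$ for $\theta=0$. There is a real $\theta$ such that $\ell_n(0)\neq0$ and $L(\mu)$ has rank $n-1$ for every $\mu\in\mathbb C$.*

*Proof.* At $\theta=0$, the leading block of order $n-1$ of $P^\theta$ is lower triangular. Its diagonal entries are $1,\gamma_2,\dots,\gamma_r$ and, if $m\ge3$, $-\delta_{n-1}$. This proves the first claim.

The polynomial $\ell_i$ does not involve $\theta_i$ and is affine in every other $\theta_j$. Its coefficient of $\prod_{j\in S}\theta_j$ is the corresponding cofactor divided by $g_1$, formed with $h_j$ in the rows $j\in S$ and $f_j$ in the other rows $j\le r$. All these rows of the pencil annihilate $Z$, so the independence criterion above applies to each coefficient. We use it twice.

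First, let $3\le i\le r$, $S=\{i+1,\dots,r\}$ and $\mu=0$. The rows $f_1,\dots,f_{i-1},h_{i+1},\dots,h_n$ are independent by (5), and $J$ is nonsingular. So $\ell_i\not\equiv0$. Consequently, a common divisor of $\ell_1,\dots,\ell_n$ in $\mathbb R[\mu,\theta]$ cannot involve any $\theta_i$.

Second, let $i=2$ and $S=\{3,\dots,r\}$. The relevant rows are $\mu e_1^T-e_1^TJ$ and $-h_3J,\dots,-h_nJ$. By (5), the last $n-2$ of these are independent and annihilate $v$. The first takes the value $-g_1\ne0$ on $v$. So this coefficient of $\ell_2$ has no complex zero $\mu$.

A common divisor that depends only on $\mu$ must divide this coefficient, so it is constant. By Gauss's lemma, the $\ell_i$ are coprime in $\mathbb R(\theta)[\mu]$. Hence

$$\sum_i a_i(\mu,\theta)\,\ell_i(\mu,\theta)=a(\theta)$$

for some polynomials $a_i$ and $a\not\equiv0$. Any real $\theta$ with $a(\theta)\,\ell_n(0,\theta)\neq0$ has the required properties. ∎

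**Lemma 3.3.** *If $\theta$ is real and $L(\mu)$ has rank $n-1$ for every $\mu\in\mathbb C$, then $\ell_2,\dots,\ell_{r+1}$ are linearly independent over $\mathbb R$.*

*Proof.* Suppose that $\ell^Tc\equiv0$, where $0\neq c\in\mathbb R^n$ is supported on $\{2,\dots,r+1\}$. The Smith form is $L=U\operatorname{diag}(1,\dots,1,0)V$, with $U$ and $V$ unimodular over $\mathbb R[\mu]$. The last row of $U^{-1}$ annihilates $L$, so it is a rational multiple of $\ell^T$ and annihilates $c$. Thus $Lu=c$ has the polynomial solution $u=V^{-1}U^{-1}c$.

Take a polynomial solution $u$ of least degree $k$, with leading coefficient $\hat u$. Then $D(P^\theta)\hat u=0$. If $m=2$, this gives $\hat u\in\mathbb Rv$. If $m\ge3$, it gives $\hat u\in\operatorname{span}(e_{n-1},e_n)$. In that case $c_n=0$, so the last row of $Lu=c$ gives $h_nJ\hat u=0$. Since $\beta\ne0$, again $\hat u\in\mathbb Rv$.

Write $\hat u=\zeta v$ with $\zeta\ne0$. If $k\ge1$, then $u-\zeta\mu^{k-1}Z$ is a solution of lower degree. Hence $k=0$ and $c=-\zeta P^\theta g$. But then $c_1=-\zeta g_1\ne0$, a contradiction. ∎

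**Lemma 3.4.** *Let $\theta$ be real. Suppose that $\ell_n(0)\ne0$ and that $\ell_2,\dots,\ell_{r+1}$ are linearly independent. Let $q$ be a real monic polynomial of degree $n$ with $q(0)\ne0$. If $m=2$, assume that its coefficient of $\mu^{n-1}$ is $-n$. Then $q$ is the characteristic polynomial of $D(P)^{-1}PJ$ for an admissible $P$. Moreover, $P_{j,j-1}=0$ whenever $3\le j\le r$ and $\theta_j=0$.*

*Proof.* Let $N=n-1$ if $m=2$, and $N=n$ if $m\ge3$. Put

$$\Phi(P)=\chi_P-\det D(P)\,q .$$

The two leading coefficients of $\chi_P$ are

$$\det D(P)\qquad\text{and}\qquad-\sum_i(PJ)_{ii}\prod_{j\ne i}d_j .\tag{8}$$

For $m=2$, the second equals $-n\det D(P)$. So $\Phi$ takes values in the $N$-dimensional space of real polynomials of degree less than $N$.

Let $E=e_i\varepsilon\in\mathcal V$, where $\varepsilon$ is a row vector. By Jacobi's formula, (3) and (6), the derivative of $\chi$ at $P^\theta$ in the direction $E$ is

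$$\partial_E\chi=\ell^TL_EZ=\ell_i\bigl(\mu Z_i(\mu)\,\varepsilon Me_i-\omega\,\varepsilon e_n-\mu\,\varepsilon g\bigr).$$

We use the following $N$ directions. The last two occur only for $m\ge3$.

| Direction | Derivative of $\chi$ |
|---|---|
| $E_1=e_n(e_1^T-M_{1n}e_n^T)$ | $\ell_n\bigl(\omega M_{1n}-\mu(g_1-M_{1n}g_n)\bigr)$ |
| $E_i=e_ie_1^T$, $2\le i\le r$ | $-g_1\kappa_i\gamma_i\,\mu\ell_i$ |
| $E_{n-1}=e_{n-1}(e_1^T-M_{1,n-1}e_{n-1}^T)$ | $-g_1\kappa_{n-1}\,\mu\ell_{n-1}$ |
| $E_n=e_{n-1}w_{n-1}$ | $\kappa_{n-1}\,\mu(z_{n-1}+t\mu)\ell_{n-1}$ |

These polynomials are linearly independent. Indeed, only the first is nonzero at $\mu=0$. By (7), $\ell_2,\dots,\ell_r$ form a basis of the polynomials of degree at most $r-2$, and so $\deg\ell_{r+1}=r-1$. The second line of the table therefore consists of independent polynomials of degree at most $r-1$. For $m\ge3$ we have $r+1=n-1$ and $t\ne0$, so the last two polynomials have degrees $r$ and $r+1$.

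Consider

$$P(s,\xi)=P^\theta+s\,e_ne_n^T+\sum_{j=1}^N\xi_jE_j .$$

For this matrix $d_n=s$. Hence $\Phi(P(0,\xi))=\chi_{P(0,\xi)}$. This vanishes at $\xi=0$, and its derivative there with respect to $\xi$ is invertible. The implicit function theorem gives a real continuous curve $\xi(s)$ with $\xi(0)=0$ and $\Phi(P(s,\xi(s)))=0$.

Fix a small $s\ne0$ and let $P=P(s,\xi(s))$. Then $d_1,\dots,d_r$ are close to $1$, and $d_n\ne0$. For $m=2$, this shows that $\det D(P)\ne0$.

For $m\ge3$, suppose that $d_{n-1}=0$. Then $\chi_P=\Phi(P)=0$. By (8), however, the coefficient of $\mu^{n-1}$ in $\chi_P$ is

$$-(PJ)_{n-1,n-1}\,d_1\cdots d_{n-2}\,s .$$

This is nonzero, because $(PJ)_{n-1,n-1}$ is close to $h_{n-1}Je_{n-1}\ne0$. So $\det D(P)\ne0$ in this case too.

Thus $D(P)^{-1}PJ$ has characteristic polynomial $q$. Since $q(0)\ne0$, the triangular matrix $P$ has a nonzero diagonal. Dividing each row by its diagonal entry makes $P$ admissible and does not change $D(P)^{-1}P$. Before this scaling, $P_{j,j-1}=\theta_j$ for $3\le j\le r$, which gives the last assertion. ∎

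We can now answer the question of Section 1.

**Theorem 3.5.** *Suppose that (1) satisfies (H). Let $\lambda_1,\dots,\lambda_n$ be a list of complex numbers closed under conjugation, counting multiplicities. It is the spectrum of $T(P)$ for some real admissible $P$ if and only if no $\lambda_i$ equals $1$ and, when $m=2$, $\sum_i\lambda_i=0$. In particular, $P$ can be chosen so that $T(P)^n=0$. For this choice:*

(a) *if $m=2$, the preconditioned Jacobi method reaches the solution in at most $n$ steps, from every initial vector and for every right-hand side;*

(b) *if $m\ge3$, the iteration (2) is well defined and converges to $x^*$ from every $x_0$ sufficiently close to $x^*$, and there is a constant $C$ such that*

$$\|x_{k+n}-x^*\|\le C\,\|x_k-x^*\|^2\qquad(k\ge0).$$

*Proof.* Necessity is Remark 2.1(i). For sufficiency, apply Lemmas 3.1–3.4 with $q(\mu)=\prod_i(\mu-1+\lambda_i)$. The list $0,\dots,0$ gives $T(P)^n=0$, and (a) follows.

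For (b), let $\Psi$ be the map $y_{k-1}\mapsto y_k$ in (2). It is smooth near $y^*$, and $\Psi'(y^*)=T(P)$. Choose a norm with $\|T(P)\|<1/2$. Then $\Psi$ is a contraction of a small ball about $y^*$ inside the positive orthant. The derivative of $\Psi^n$ at $y^*$ is $T(P)^n=0$, so Taylor's theorem gives the estimate for $y_k$. It carries over to $x_k$, because $x\mapsto x^{[m-1]}$ is a diffeomorphism near $x^*$. ∎

For almost every system, most of the subdiagonal is not needed. "Almost every" refers to Lebesgue measure on $b$ and the off-diagonal entries of $\mathscr A$.

**Theorem 3.6.** *Let $m=2$ and $n\ge3$, or $m\ge3$ and $n\ge4$. For almost every system (1), the conclusions of Theorem 3.5 hold with the off-diagonal entries of $P$ restricted to the first column and*

- *the position $(n,n-1)$, if $m=2$;*
- *the positions $(n-1,n-2)$ and $(n,n-1)$, if $m\ge3$.*

*These are $n$ and $n+1$ positions, respectively. For no system can all the lists of Theorem 3.5 be attained by preconditioners with unit diagonal and fewer than $n-1$, respectively $n$, nonzero off-diagonal entries, wherever these are placed.*

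*Proof.* Take $\theta=0$. By (7), Lemma 3.2 and Lemma 3.4, it suffices that (N) holds and that the $r\times r$ coefficient matrix of $\ell_2,\dots,\ell_{r+1}$ is nonsingular. These conditions say that finitely many rational functions of $(\mathscr A,x^*)$ are defined and nonzero.

Suppose that they hold for one pair $(\mathscr A,x^*)$. Then they fail only on a null set of pairs. The image of that set under the smooth map $(\mathscr A,x)\mapsto(\mathscr A,\mathscr Ax^{m-1})$ is null as well. So one example is enough.

Take $x^*=\mathbf 1$ and

$$(\mathscr Ax^{m-1})_1=x_1^{m-1}-\tfrac13x_n^{m-1},\qquad (\mathscr Ax^{m-1})_i=x_i^{m-1}-\tfrac13x_{i-1}^{m-1}\quad(i\ge2).$$

If $m\ge3$, also subtract $\frac13x_{n-1}^{m-1}$ in equation $n-2$ and $\frac13x_{n-1}x_n^{m-2}$ in equation $n-1$. Then $b>0$. Condition (H) holds, by Lemma 2.3 when $m\ge3$, and hence so does (N).

By Lemma 3.3, it remains to show that $L(\mu)$ has rank $n-1$ for every $\mu\in\mathbb C$. For $\mu=0$ this follows from $\ell_n(0)\ne0$. Let $\mu\ne0$ and $L(\mu)u=0$. Subtracting a multiple of $Z(\mu)$, we may assume that $u_1=0$. The first row gives $(Ju)_1=0$, so $u_n=0$. By (5), the other rows give

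$$\mu u_i=\gamma_i(Ju)_i\quad(2\le i\le r),\qquad (Ju)_i=0\quad(r\le i\le n-1).$$

Hence $u_r=0$. If $m\ge3$, then $(Ju)_{n-1}=0$ gives $u_{n-1}=0$. In row $i\ge2$ of $J$, the only nonzero entry to the left of the diagonal is $J_{i,i-1}$. The equations with $i=r,r-1,\dots,3$ therefore give $u_{r-1}=\dots=u_2=0$. So the kernel is spanned by $Z(\mu)$, as required.

For the last assertion, the characteristic polynomials in question form a nonempty open subset of an affine space of dimension $n-1$ if $m=2$, and $n$ if $m\ge3$. There are finitely many sparsity patterns. For a pattern with fewer entries than this dimension, the map from the entries to the polynomial is smooth and has a null image. ∎

Our last theorem shows that the entries added in [10] to the preconditioner of [16] cannot all be dropped.

**Theorem 3.7.** *Call an admissible $P$ a first-column preconditioner if all its off-diagonal entries lie in the first column.*

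(a) *For every $m\ge2$ and $\tau\in(0,1)$, there is a system (1) with $n=4$ such that $\rho(T(P))>\tau$ for every first-column preconditioner, whereas $T(P)^4=0$ for some admissible $P$.*

(b) *For $m=2$ and every $n\ge4$, there is a nonempty open set of nonsingular M-matrices with unit diagonal for which no real first-column preconditioner makes $T(P)$ nilpotent.*

*Proof.* (a) Choose $0<\epsilon<1/3$ with $\tau+2\epsilon<1$. Let

$$\mathscr Ax^{m-1}=\begin{bmatrix}x_1^{m-1}-\epsilon x_4^{m-1}\\ x_2^{m-1}-\tau x_3^{m-1}-\epsilon x_1^{m-1}-\epsilon x_3x_4^{m-2}\\ x_3^{m-1}-\tau x_2^{m-1}-\epsilon x_1^{m-1}-\epsilon x_2x_4^{m-2}\\ x_4^{m-1}-\epsilon(x_1^{m-1}+x_2^{m-1}+x_3^{m-1})\end{bmatrix},\qquad b=\mathscr A\mathbf 1^{m-1}>0 .\tag{9}$$

Condition (H) holds, by Lemma 2.3 when $m\ge3$, so Theorem 3.5 applies. Put $u=e_2-e_3$ and $\tau'=\tau+\epsilon/(m-1)$. Then $Ju=(1+\tau')u$. For a first-column preconditioner we have $Pu=u$ and $d_2=d_3=1$. Hence $T(P)u=-\tau'u$.

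(b) Let $\mathcal C$ be the compact set of matrices with first row $e_1^T$ and rows $\pi_ie_1^T+\pi_i'e_i^T$ for $i\ge2$, where $\pi_i^2+\pi_i'^2=1$. A first-column preconditioner with nilpotent $T$ yields, after row scaling, some $P\in\mathcal C$ with $\chi_P\in\mathbb R\,(\mu-1)^n$. By compactness, the matrices admitting such a $P$ form a closed set. It suffices to show that this set does not contain

$$A=aI-c\mathbf 1\mathbf 1^T,\qquad a=1+c,$$

when $c>0$ is small.

Let $\chi_k$ denote $\chi_P$ when $k$ of the rows $2,\dots,n$ of $P$ equal $e_1^T$ and every other row is that of $I$. By symmetry it depends only on $k$. Here $L_P=(\mu D(P)-aP)+c\mathbf 1\mathbf 1^T$. The matrix in parentheses is triangular, with $k$ diagonal entries $-c\mu$ and the others $\mu-a$. The determinant formula for a rank-one update gives

$$\chi_k=(-c\mu)^k(\mu-a)^{n-1-k}(\mu-a+cn-ka).$$

For $P\in\mathcal C$, write

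$$\varphi(X)=\prod_{i=2}^n(\pi_i'+\pi_iX)=\sum_{k=0}^{n-1}\sigma_kX^k .$$

This polynomial is nonzero and has only real roots. By multilinearity, $\chi_P=\sum_k\sigma_k\chi_k$.

Suppose that $\chi_P\in\mathbb R\,(\mu-1)^n$. Put $\nu=cn/a\in(0,1)$ and substitute $X=-c\mu/(\mu-a)$. Then $X+c=-ca/(\mu-a)$ and $1-X=a(\mu-1)/(\mu-a)$. Multiplying $\chi_P$ by $c/(\mu-a)^n$ gives

$$\sum_k\sigma_kX^k\bigl(c(k+1-\nu)+(k-\nu)X\bigr)=C(1-X)^n$$

for some constant $C$. With $\sigma_{-1}=\sigma_n=0$, this says that

$$c(k+1-\nu)\sigma_k+(k-1-\nu)\sigma_{k-1}=C(-1)^k\binom nk\qquad(0\le k\le n).$$

If $C=0$, all $\sigma_k$ vanish. So we may rescale $\varphi$ to have $C=1$.

Now let $c\to0$. The equation with $k=0$ gives $\sigma_0\to\infty$. The equations with $k=n,n-1,\dots,2$ give $\sigma_{k-1}\to(-1)^k\binom nk/(k-1)$. Since $n\ge4$, the three leading coefficients of $\varphi$ have finite nonzero limits. The sum of the squares of its roots therefore stays bounded, while the modulus of their product tends to infinity. This is impossible for real roots. ∎

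## 4. Numerical examples

All the values below are exact.

**Example 4.1.** Take (9) with $m=2$ and $\tau=\epsilon=1/4$. Every first-column preconditioner leaves the eigenvalue $-1/2$. With

$$\alpha_{21}=2,\qquad\alpha_{31}=\tfrac32,\qquad\alpha_{41}=2,\qquad\alpha_{32}=\alpha_{43}=1,$$

we obtain

$$T=\begin{bmatrix}0&0&0&\frac14\\[2pt]-\frac14&0&\frac12&\frac18\\[2pt]0&0&0&\frac18\\[2pt]-\frac3{14}&\frac37&0&0\end{bmatrix}.$$

Here $Te_3=\frac12e_2$, $Te_2=\frac37e_4$ and $T^2e_4=0$. Since $e_3,e_2,e_4,Te_4$ form a basis, $T^4=0$.

**Example 4.2.** Take (9) with $m=3$, $\tau=3/8$ and $\epsilon=1/4$. Then $b=(\frac34,\frac18,\frac18,\frac14)^T$, and again every first-column preconditioner leaves the eigenvalue $-1/2$. Choose

$$\alpha_{21}=\tfrac{516}{157},\qquad\alpha_{31}=\tfrac{313}{314},\qquad\alpha_{41}=4,\qquad\alpha_{32}=\tfrac{16}9,\qquad\alpha_{43}=-\tfrac83 .$$

Then $D(P)=\operatorname{diag}(1,1,\frac34,\frac34)$. With $u_1=(-11,-1,11,-1)$ and $u_2=(\frac{17}4,-\frac73,-\frac12,1)$, we find

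$$e_1^TT=\tfrac14e_4^T,\qquad e_4^TT=\tfrac19u_1,\qquad u_1T=u_2,\qquad u_2T=0 .$$

The rows $e_1^T,e_4^T,u_1,u_2$ are independent. Hence $T^4=0$, and (2) converges locally superlinearly.

**Example 4.3** (the test problems of [10]). In [10, Example 4.1], we have $m=3$ and $n=10$. The matrix $M$ has no zero entry, and the mixed terms of equation $i$ are the multiples of $x_ix_{i\pm1}$. For every $x^*>0$,

$$K_{10,10}=M_{1,10}(J_{9,10}-M_{9,10})>0,\qquad K_{99}=M_{19}(J_{89}-M_{89})>0 .$$

Regard $\det K$ and $\Gamma$ as rational functions of $x^*$, and let $x_{10}^*\to0$ with the other components fixed. Among the entries of $J$ that occur in them, only $J_{9,10}$ is unbounded. Its coefficients are the nonzero constants $M_{1,10}K_{99}$ and $K_{99}$. So neither function vanishes identically, and (H) holds for almost every $b>0$. For these $b$, some real values of the $17$ parameters $\alpha$ give local superlinear convergence. By Remark 2.1(ii), no values in $[0,1]$ give convergence factor zero.

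In [10, Example 4.2] with $n\ge6$, relabel the unknowns and equations $2,3,4,5$ as $1,n,n-1,n-2$. Lemma 2.3 then applies, so Theorem 3.5 holds for every $b>0$. Here $M$ is sparse, and the entries of $R$ must be taken as the parameters.

## 5. Conclusion

Under condition (H), real entries in the first column and the subdiagonal give the Jacobi-type method of [10] every spectrum that the determinant and, for $m=2$, the trace allow. This includes finite termination for matrices and local superlinear convergence for tensors. For almost every system in the same range of $m$ and $n$, one or two subdiagonal entries beyond the first column are enough, whereas the first column alone can fail.

These results identify the limit of parameter tuning, but they do not give a cheap rule for reaching it. For $m\ge3$ the parameters depend on $x^*$, the convergence is only local, and (H) is only claimed to be sufficient. The size and sensitivity of the parameters have not been estimated.
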